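\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{assumption}[theo]{Assumption}
\newtheorem{remark}[theo]{Remark}
\newcommand{\MM}{\mathcal M}
\newcommand{\CC}{\mathcal C}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\XX}{\mathbb X^n}
\newcommand{\II}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}

\title{Optimal uniform posterior contraction on random geometric graphs sampled from submanifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bayesian regression with $n$ labelled and $N-n$ unlabelled covariates drawn from an unknown compact submanifold of dimension $d$. Random series in the eigenvectors of the graph Laplacian are known to be minimax for quadratic losses, up to logarithmic factors. We add to such a series a sparse multiscale correction built from the same graphs. For a $\beta$-H\"older regression function, the posterior then contracts at the rate $(\ln n/n)^{\beta/(2\beta+d)}$ uniformly over all $N$ covariates, and simultaneously at the rate $n^{-\beta/(2\beta+d)}$ in quadratic loss. Both are the exact minimax rates. The result holds for every $\beta>0$ and every $N\ge n$, the prior uses neither $\beta$ nor $d$, and the manifold need only have regularity $\max(\beta,1)$. We also show that the uncorrected hierarchical series can lose a power of $n$ in the uniform norm.
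\end{abstract}

\section{Introduction}

Covariates recorded in a space of large dimension often vary in only a few directions, and the set on which they lie is rarely known. Laplacian eigenmaps \cite{BN} exploit this structure without estimating the set: nearby covariates are joined in a graph, and the first eigenvectors of its Laplacian serve as a Fourier basis. We are interested in their use in the regression model
\[
y_i=f_0(x_i)+\xi_i,\qquad i\le n,
\]
when the covariates lie on an unknown submanifold $\MM\subset\RR^D$ and further covariates $x_{n+1},\dots,x_N$ are observed without labels.

The guarantees available for priors built in this way concern an error averaged over the covariates. Such an error can be small while some individual predictions are poor. We ask whether one posterior distribution can be optimal at all covariates at once, when the smoothness of $f_0$ and the geometry are unknown.

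\medskip\noindent\textbf{Related works :}

The closest work is that of Rosa and Rousseau \cite{RR}. For $f_0\in\CC^\beta(\MM)$, they show that random series in the Laplacian eigenbasis contract adaptively at the rate $n^{-\beta/(2\beta+d)}$, times a power of $\ln n$, in quadratic loss on the labelled points. They assume that $N$ is at most polynomial in $n$, that $\MM$ has regularity $(\beta+3)\vee6$, and that the design density is $\CC^{\beta-1}$ when $\beta>1$. For the quadratic loss on all $N$ points they also need $\beta>d/2$, and $d$ has to be known or estimated. Rosa \cite{Rosa} relaxes the condition $\beta>d/2$ by matrix concentration; the loss is still quadratic and logarithmic factors remain. Quadratic losses are also the subject of \cite{SY} (graph Mat\'ern priors with many unlabelled points), \cite{GBT} (least squares on eigenvectors) and \cite{TWCD} (Gaussian processes on the ambient space).

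Adaptive contraction in the uniform norm has mainly been studied on known domains, with wavelets. In Gaussian white noise, \cite{HRS} obtains the exact uniform rate with a spike and slab prior, and the exact $L^2$ rate with a different prior. Regression on a cube is treated in \cite{YRR} for $\beta>d/2$, and local adaptation in \cite{RoRo}. The wavelet arguments rely on nested spaces and on orthogonality, or near orthogonality, between resolution levels. Neither is available here, because each resolution uses its own graph and the corresponding Laplacians do not commute.

\medskip\noindent\textbf{Our contributions :}

Our main result, Theorem \ref{thm:main}, is stated in the model of \cite{RR} and uses the same unweighted graphs. It gives a hierarchical prior whose posterior attains the exact minimax rate in the uniform norm over labelled and unlabelled points, together with the exact minimax rate in both quadratic losses. It covers all $\beta>0$, $d\ge1$ and $N\ge n$. The regularity required of $\MM$ drops from $(\beta+3)\vee6$ to $\beta\vee1$, which is the regularity needed to define $\CC^\beta(\MM)$ through charts.

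The prior is a series of the type used in \cite{RR}, plus a sparse correction. Some modification is needed: Theorem \ref{thm:lower} shows that an adaptive prior proposed in \cite{RR} cannot do better than the exponent $\beta/(2\beta+2d)$ in the uniform norm.

The proof has two ingredients. The first is a uniform approximation theorem for Laplacian eigenspaces with no logarithmic loss in the bias. The second is an analysis of spike and slab posteriors on a union of spaces that are neither nested nor orthogonal.

\medskip\noindent\textbf{Outline :} Section \ref{sec:model} sets up the model. Section \ref{sec:results} contains the prior, the contraction rates and the approximation result, and Section \ref{sec:proofs} the main proofs. The appendices treat the manifold, the random graph and the lower bound.

\section{Model and notations}\label{sec:model}

We observe $\XX=(x_{1:N},y_{1:n})$, where $N\ge n\ge3$ and
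\[
y_i=f_0(x_i)+\xi_i\quad(i\le n),\qquad \xi_i\overset{iid}{\sim}\mathcal N(0,\sigma^2),\qquad x_i\overset{iid}{\sim}\mu_0\quad(i\le N).
\]
The noise is independent of the covariates. As in \cite{RR}, $\sigma$ is known, and we rescale so that $\sigma=1$.

For $t>0$, a map is of class $\CC^t$ if it has $r=\lceil t\rceil-1$ derivatives and those of order $r$ are $(t-r)$-H\"older. For integer $t$ this contains the usual class. Norms on $\MM$ are defined through a fixed finite atlas.

\begin{assumption}\label{ass}
$\MM$ is a compact, continuously differentiable submanifold of $\RR^D$, without boundary, of dimension $d\ge1$. The law $\mu_0$ has a density $p_0$ with respect to the volume measure of $\MM$, bounded above and away from zero. If $\beta>1$, then $\MM$ is of class $\CC^\beta$ and $p_0\in\CC^{\beta-1}(\MM)$.
\end{assumption}

Let $V=\{x_1,\dots,x_N\}$. Given a radius $h>0$, write $x\sim y$ if $\|x-y\|<h$, including when $x=y$, and set
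\[
\deg(x)=\#\{y\in V:y\sim x\},\qquad \nu_x=\frac{\deg(x)}{\sum_y\deg(y)},\qquad Pf(x)=\frac1{\deg(x)}\sum_{y\sim x}f(y).
\]
The graph Laplacian $L=I-P$ is self-adjoint on $L^2(\nu)$, whose inner product and norm are written $\langle\cdot,\cdot\rangle_\nu$ and $\|\cdot\|_\nu$. Its eigenvalues are $0=\lambda_1\le\dots\le\lambda_N\le2$, with orthonormal eigenvectors $u_1,\dots,u_N$. We do not rescale $L$ by $h^{-2}$.

\medskip\noindent\textbf{Notations :} The three losses are
\[
\|f\|_\infty=\max_{i\le N}|f(x_i)|,\qquad \|f\|_n^2=\frac1n\sum_{i\le n}f(x_i)^2,\qquad\|f\|_N^2=\frac1N\sum_{i\le N}f(x_i)^2,
\]
and $\dist_\infty$ is the distance for $\|\cdot\|_\infty$. The usual inner product and norms of vectors are $[\cdot,\cdot]$, $|\cdot|_1$ and $|\cdot|_2$. Applied to a function, they refer to its $n$ labelled values, so that $|f|_2^2=n\|f\|_n^2$. Open Euclidean balls are written $\BB(x,r)$. We put
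\[
\varepsilon_n=n^{-\frac{\beta}{2\beta+d}},\qquad\zeta_n=\Big(\frac{\ln n}{n}\Big)^{\frac\beta{2\beta+d}},\qquad M_n=n\varepsilon_n^2=n^{\frac d{2\beta+d}}.
\]
Throughout, $\|f_0\|_{\CC^\beta}\le R$. Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $\MM,p_0,\beta,R$ and the cutoff $\chi$ below, but not on $n,N,h$ or $f_0$. In the proofs, $n$ exceeds a constant of this kind.

\section{Main results}\label{sec:results}

\subsection{Priors}

\noindent\textbf{Spaces attached to one radius.} The admissible radii form the finite set
\[
\HH=\Big\{h\in\{1,\tfrac12,\tfrac14,\dots\}:\ \min_{x\in V}\deg(x)\ge N\ln^2n/n\Big\}.
\]
For $h\in\HH$, take a maximal subset $\{z_1,\dots,z_m\}$ of $V$ with mutual distances at least $h/2$. Let $V_1,\dots,V_m$ be its Voronoi cells in $V$, and write $m=m(h)$. All choices and ties are settled by the lexicographic order of $\RR^D$, so the cells depend only on the unordered set $V$. Each cell is a clique of the graph. Define
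\[
\kappa=\min_k\min_{x\in V_k}\frac{\#V_k}{\deg(x)}\in(0,1],\qquad J(h)=\#\{j:\lambda_j\le\kappa/4\},\qquad\Sigma(h)=\operatorname{span}(u_1,\dots,u_{J(h)}).
\]

We enlarge $\Sigma(h)$ to a space with a localized basis. Fix a $C^\infty$ function $\chi:\RR\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. Let $E$ be the $L^2(\nu)$ projection on the functions that are constant on each cell, and set
\[
Q=I-E,\qquad\Phi=\chi(L/\kappa),\qquad\varphi_k=(I-Q\Phi)^{-1}\II_{V_k},\qquad S(h)=\operatorname{span}(\varphi_1,\dots,\varphi_m).
\]
By Lemma \ref{lem:alg} the inverse exists, $\Sigma(h)\subset S(h)$ and $J(h)\le m(h)$. This construction adapts the iterative reconstruction of band-limited functions from local averages \cite{Gro} and the average splines of \cite{Pes}.

Let $G=\big(\frac mn[\varphi_k,\varphi_{k'}]\big)_{k,k'}$. Define $B$ as the smallest positive integer such that, for all $h\in\HH$, the matrix $G$ is invertible and
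\begin{equation}\label{eq:B}
\begin{gathered}
\Big\|\sum_k|\varphi_k|\Big\|_\infty\le B,\qquad\max_k\frac mn|\varphi_k|_1\le B,\qquad\max_k\sum_{k'}|(G^{-1})_{kk'}|\le B,\\
\|g\|_\nu\le B\|g\|_n\quad\text{for all }g\in\Sigma(h).
\end{gathered}
\end{equation}
This integer is computed from the covariates alone.

\medskip\noindent\textbf{Resolution levels.} Put $h_1=1$. Let $h_{l+1}$ be the largest $h\in\HH$ below $h_l$ such that $m(h)\ge(140B^3)^2m(h_l)$, and stop when there is none. Write
\[
m_l=m(h_l),\qquad S_l=S(h_l),\qquad\tau_l=\sqrt{\frac{m_l\ln n}n},\qquad\psi_{lk}=\frac1B\sqrt{\frac{m_l}n}\,\varphi_k^{(h_l)}\quad(k\le m_l).
\]

\noindent\textbf{Prior.} Let $\rho=8\sqrt{\ln n}$ and $\gamma=1-\ln\ln n/\ln n$.
\begin{enumerate}
\item Draw $h\in\HH$ with probability proportional to $w(h)=(\sqrt n/B)^{J(h)}e^{-7m(h)}$. Then draw
\[
g=\sum_{j\le J(h)}Z_ju_j^{(h)},\qquad Z_j\overset{iid}\sim\mathcal N(0,1).
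\]
\item Independently, draw $s_l=\sum_k\theta_{lk}\psi_{lk}$ for each level $l$, with
\[
\theta_{lk}\overset{iid}\sim\pi(d\theta)=(1-n^{-2})\delta_0(d\theta)+n^{-2}\tfrac\rho2e^{-\rho|\theta|}d\theta .
\]
\item Condition the joint law of $(h,g,\theta)$ on the event
\begin{equation}\label{eq:constraint}
\dist_\infty\Big(g+\sum_{j<l}s_j,\ S_l\Big)\le\tau_l\qquad\text{for every }l\text{ such that }m_l\ge m(h)^\gamma.
\end{equation}
\end{enumerate}
The prior $\Pi$ is the resulting law of $f=g+\sum_ls_l$. The event \eqref{eq:constraint} has positive probability, since it holds when $\theta=0$ and $g$ is small. If $\HH$ is empty or $B$ does not exist, we set $\Pi=\delta_0$.

Given $h$, step 1 is Prior 1 of \cite{RR} with Gaussian coefficients. The factor $n^{J(h)/2}$ in $w(h)$ offsets the volume of a $J(h)$-dimensional model; model weights that compensate for volume in this way are used in \cite{GVZ}. Step 2 lets the posterior repair a local error at a prior cost that is only polynomial in $n$. Its spike and Laplace slab are those of sparse linear regression \cite{CSV}. Step 3 prevents coarse components from being rough, at finer scales, by more than the noise level of those scales.

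\subsection{Posterior contraction rates}

\begin{theo}\label{thm:main}
Let $\beta,R>0$ and let Assumption \ref{ass} hold. There is a constant $K$ such that
\[
\sup_{N\ge n}\ \sup_{\|f_0\|_{\CC^\beta}\le R}\EE_0\,\Pi\Big[\|f-f_0\|_\infty>K\zeta_n\ \text{ or }\ \|f-f_0\|_n\vee\|f-f_0\|_N>K\varepsilon_n\ \Big|\ \XX\Big]=O(1/n).
\]
\end{theo}

The proof is in Section \ref{sec:proofmain}. The prior does not depend on the labels, nor on $\beta$, $R$, $d$, $\MM$ or $p_0$. The rates $\zeta_n$ and $\varepsilon_n$ are the minimax rates of \cite{Stone}. The usual lower bounds by disjoint bumps apply to our discrete losses conditionally on the design, since every ball of the relevant radius $r$ contains a proportion of order $r^d$ of the labelled points and of all points (Lemma \ref{lem:vol}).

The next result, proved in Appendix \ref{app:lower}, shows that the uniform rate could not have been obtained by a sharper analysis of the whole class of priors in \cite{RR}. It concerns the first example following their Theorem 3.4. Similar failures of sieve priors on known domains appear in \cite{AGR,CR}.

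\begin{theo}\label{thm:lower}
Let Assumption \ref{ass} hold and let $N=n$. Let $\Pi'$ be the law of $\sum_{j\le J}Z_ju_j^{(h)}$, where $J$ has a fixed geometric law restricted to $\{1,\dots,n\}$, $h=(J\ln^\tau n)^{-1/d}$ with $\tau>0$, and the $Z_j$ are independent standard Gaussian variables. For every $a\in\big(\frac\beta{2\beta+2d},\frac\beta{2\beta+d}\big)$ there is a sequence $f_0=f_{0,n}$, bounded in $\CC^\beta(\MM)$, such that
\[
\EE_0\,\Pi'\big[\|f-f_0\|_\infty\ge n^{-a}/2\ \big|\ \XX\big]\to1 .
\]
\end{theo}

\begin{remark}
We keep the condition $p_0\in\CC^{\beta-1}$ of \cite{RR}. The numerical constants in the prior were chosen to keep the proof short, and we make no claim about the cost of sampling from the posterior.
\end{remark}

\subsection{Approximation result}

The geometry enters the proof of Theorem \ref{thm:main} through the next two statements.

\begin{theo}\label{thm:approx}
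Under Assumption \ref{ass}, with probability $1-O(1/n)$, for all $h\in\HH$ we have $J(h)\lesssim h^{-d}$ and
\[
\dist_\infty\big(f_0,\Sigma(h)\big)\lesssim h^\beta+\II_{\beta>1}\,h\Big(\frac{\ln N}{Nh^d}\Big)^{1/2}.
\]
\end{theo}

The bound of \cite[Theorem 3.7]{RR} has an additional factor of at least $(\ln N)^{\lceil\beta/2\rceil}$ and requires a smoother manifold. Our proof uses no heat kernel estimate and no lower bound on eigenvalues.

\begin{prop}\label{prop:B}
Under Assumption \ref{ass}, there is a constant $B_0$ such that, with probability $1-O(1/n)$, the integer $B$ exists and $B\le B_0$.
\end{prop}

Proposition \ref{prop:B} is proved in Appendix \ref{app:graph}.

\section{Main proofs}\label{sec:proofs}

Besides the inequalities of Chernoff and Bernstein, we use three known facts.
\begin{itemize}
\item[(F1)] \cite[Theorem 2.2]{Tropp} Let $X$ be the sum of a uniform sample, drawn without replacement, from a finite family of positive semidefinite $m\times m$ matrices of norm at most $b$. Let $\mu_-$ and $\mu_+$ be the extreme eigenvalues of $\EE X$. Then
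\[
\PP(\lambda_{\min}(X)\le\mu_-/2)\le me^{-\mu_-/(8b)},\qquad\PP(\lambda_{\max}(X)\ge2\mu_+)\le me^{-\mu_+/(3b)}.
\]
\item[(F2)] \cite{Sidak} A centred Gaussian vector $(a_k)$ satisfies $\PP(\max_k|a_k|\le t)\ge\prod_k\PP(|a_k|\le t)$.
\item[(F3)] \cite[Lemma 1]{LM} A chi-square variable with $k$ degrees of freedom exceeds $2k+3t$ with probability at most $e^{-t}$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:approx}}

We work on the event $A_N$ of Lemma \ref{lem:vol}, where $J(h)\le m(h)\lesssim h^{-d}$. Let $\delta_h=h(\ln N/(Nh^d))^{1/2}$ and
\[
\bar Lf(x)=\frac1{\mu_0(\BB(x,h))}\int_{\BB(x,h)}(f(x)-f(y))\,\mu_0(dy).
\]

Take a fixed Lipschitz function $f$, and a fixed $h\le1$ with $Nh^d\ge\ln N$. Then
\[
\deg(x_i)\,(Lf-\bar Lf)(x_i)=\sum_{j\le N}\II_{x_j\sim x_i}\big(f(x_i)-f(x_j)-\bar Lf(x_i)\big).
\]
Every term is $O(h)$. Given $x_i$, the terms with $j\ne i$ are independent and centred, with variance $O(h^{d+2})$. By Bernstein's inequality the sum is $O(h\sqrt{Nh^d\ln N})$ with probability at least $1-2N^{-3}$. We take a union bound over $i$ and over the dyadic radii, and divide by $\deg(x_i)\asymp Nh^d$. With probability $1-O(1/n)$, this gives
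\begin{equation}\label{eq:conc}
\|Lf-\bar Lf\|_\infty\lesssim\delta_h\qquad\text{for all }h\in\HH.
\end{equation}

We next follow the induction of \cite[Section 4.1]{RR}. We claim that for $0<t\le\beta$, a fixed $f$ with $\|f\|_{\CC^t}\lesssim1$ and a fixed integer $k\ge t/2$, with probability $1-O(1/n)$,
\begin{equation}\label{eq:Lk}
\|L^kf\|_\infty\lesssim h^t+\II_{t>1}\delta_h\qquad\text{for all }h\in\HH.
\end{equation}
Note that $\|Lv\|_\infty\le2\|v\|_\infty$ for all $v$. For $t\le1$ the claim follows from $\|Lf\|_\infty\lesssim h^t$. For $t>1$, Lemma \ref{lem:exp} and \eqref{eq:conc} give
\[
Lf=\sum_{1\le j<t/2}h^{2j}f_j+O(h^t+\delta_h),
\]
where the $f_j$ are nonrandom, do not depend on $h$, and are bounded in $\CC^{t-2j}$. The sum is empty if $t\le2$. Since $k-1\ge(t-2j)/2$, applying $L^{k-1}$ and arguing by induction on $\lceil t/2\rceil$ proves \eqref{eq:Lk}.

Finally, $g^*=\chi(2L/\kappa)f_0$ belongs to $\Sigma(h)$. With $k=\lceil\beta/2\rceil$,
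\[
f_0-g^*=F(L)L^kf_0,\qquad F(\lambda)=\lambda^{-k}\big(1-\chi(2\lambda/\kappa)\big).
\]
The function $F$ vanishes on $[0,\kappa/8]$ and $\kappa\gtrsim1$, so each of its derivatives is bounded by a constant. By Lemma \ref{lem:local}, $\|f_0-g^*\|_\infty\lesssim\|L^kf_0\|_\infty$, and \eqref{eq:Lk} concludes the proof.\qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

Until Section \ref{sec:N}, we fix a design in $A_N$ for which the conclusions of Theorem \ref{thm:approx} and Proposition \ref{prop:B} hold. Probabilities then refer to the noise $\xi$.

By Lemma \ref{lem:vol}, $m(h)\asymp h^{-d}$, $\#\HH\lesssim\ln n$, and there are at most $n$ functions $\psi_{lk}$ in total. Since $B\le B_0$, we also have $m_1\lesssim1$ and $m_{l+1}\lesssim m_l$, and the last level satisfies $m_l\gtrsim n/\ln^2n$. From \eqref{eq:B},
\begin{equation}\label{eq:psi}
\|\psi_{lk}\|_\infty\le\sqrt{m_l/n},\qquad|\psi_{lk}|_1\le\sqrt{n/m_l},\qquad0<|\psi_{lk}|_2\le1.
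\end{equation}

We have $1/2\le\gamma\le1$ and $M_n^\gamma=(n/\ln n)^{d/(2\beta+d)}$, so that $\tau_l=\zeta_n(m_l/M_n^\gamma)^{1/2}$. As $\ln N/N\le\ln n/n$ and $\Sigma(h_l)\subset S_l$, Theorem \ref{thm:approx} gives
\[
\dist_\infty(f_0,S_l)\lesssim\tau_l\Big\{(M_n^\gamma/m_l)^{\frac{2\beta+d}{2d}}+h_l\Big\}.
\]
Hence there is a constant $K_0\ge1$ such that
\begin{equation}\label{eq:bias}
\dist_\infty(f_0,S_l)\le\tau_l/2\qquad\text{whenever }m_l\ge K_0M_n^\gamma.
\end{equation}

Let $\widetilde\Pi$ be the finite measure on $(h,g,\theta)$ obtained by using the weights $w(h)$ and restricting to \eqref{eq:constraint}, without normalizing at either step. The posterior is proportional to $\Lambda(f)\,d\widetilde\Pi$, where
\[
\Lambda(f)=\exp\big([\xi,f-f_0]-\tfrac12|f-f_0|_2^2\big).
\]

\subsubsection{Quadratic loss on the labelled points}

\begin{lem}\label{lem:L2}
There are constants $C$ and $K_1\ge K_0$ such that, with probability $1-O(1/n)$,
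\[
\int\Lambda\,d\widetilde\Pi\ge e^{-CM_n}\qquad\text{and}\qquad\Pi\big[m(h)+\tfrac18|f-f_0|_2^2>K_1M_n\,\big|\,\XX\big]\le e^{-M_n}.
\]
\end{lem}

\begin{proof}
\emph{Lower bound.} Choose $h\in\HH$ with $K_0^2M_n\le m(h)\lesssim M_n$, and write $m=m(h)$, $J=J(h)$. Since $h\sqrt{\ln n}\to0$, Theorem \ref{thm:approx} provides $g^*\in\Sigma(h)$ with $\|g^*-f_0\|_\infty\lesssim\varepsilon_n$. Let $\mathcal A$ be the set of parameters with this $h$, with $\theta=0$, and with $\|g-g^*\|_\infty\le C_1\sqrt{m/n}$. The constant $C_1$ is chosen below.

On $\mathcal A$ we have $\|f-f_0\|_\infty\lesssim\varepsilon_n=o(\zeta_n)$. Every level constrained by \eqref{eq:constraint} has $m_l\ge m^\gamma\ge K_0M_n^\gamma$, so it satisfies \eqref{eq:bias} and $\tau_l\ge\zeta_n$. Therefore \eqref{eq:constraint} holds on $\mathcal A$.

On $\mathcal A$, the coefficient vector $z$ of $g$ has $|z|_2=\|g\|_\nu\lesssim1$, so its density is $\gtrsim(2\pi)^{-J/2}$. Substitute $z=z^*+z'/\sqrt n$, where $z^*$ corresponds to $g^*$, and use $1\ge e^{-|z'|_2^2/2}$. This gives
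\[
\widetilde\Pi(\mathcal A)\gtrsim B^{-J}e^{-7m}\,\PP\big(\|W\|_\infty\le C_1\sqrt m\big),\qquad W=\sum_{j\le J}Z_ju_j .
\]
By Lemma \ref{lem:alg}, $W=\sum_ka_k\varphi_k$ with $a_k=\langle W,\II_{V_k}\rangle_\nu/\nu(V_k)$. The $a_k$ are centred and jointly Gaussian, with variances at most $1/\nu(V_k)\lesssim m$, and $\|W\|_\infty\le B\max_k|a_k|$. By (F2), the last probability is at least $2^{-m}$ if $C_1$ is large. Thus $\widetilde\Pi(\mathcal A)\ge e^{-CM_n}$.

Take $t\asymp M_n$ such that $|f-f_0|_2^2\le t$ on $\mathcal A$, and let $\bar v$ be the mean of $f-f_0$ over $\mathcal A$. By Jensen's inequality and a Gaussian tail bound, with probability at least $1-e^{-t/2}$,
\begin{equation}\label{eq:jensen}
\int\Lambda\,d\widetilde\Pi\ge\widetilde\Pi(\mathcal A)\,e^{[\xi,\bar v]-t/2}\ge\widetilde\Pi(\mathcal A)\,e^{-2t}.
\end{equation}

\emph{Upper bound.} For $h\in\HH$, let $H_h$ be the orthogonal projection of $\RR^n$ on the span of the labelled values of $\Sigma(h)$ and $f_0$. Its rank is at most $2m(h)$. By (F3) and \eqref{eq:psi}, with probability $1-O(1/n)$, for all $h,l,k$,
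\[
|H_h\xi|_2^2\le4m(h)+6\ln n,\qquad|[(I-H_h)\xi,\psi_{lk}]|\le\rho/2 .
\]
Since $(I-H_h)\xi$ is orthogonal to $g-f_0$, it follows that
\begin{equation}\label{eq:noise}
[\xi,f-f_0]\le|H_h\xi|_2^2+\tfrac14|f-f_0|_2^2+\tfrac\rho2|\theta|_1 .
\end{equation}
For any $v\in\RR^n$, the last condition in \eqref{eq:B} gives
\[
(2\pi)^{-J/2}\int e^{-|\sum_jz_ju_j-v|_2^2/8}dz\le(2\pi)^{-J/2}\int e^{-|\sum_jz_ju_j|_2^2/8}dz\le\Big(\frac{2B}{\sqrt n}\Big)^J,\qquad J=J(h).
\]
Also $\int e^{\rho|\theta|/2}\pi(d\theta)=1+n^{-2}$. Dropping the constraint and integrating first over $g$, we obtain
\[
\int e^{m(h)+|f-f_0|_2^2/8}\Lambda\,d\widetilde\Pi\le n^6(1+n^{-2})^n\sum_{h\in\HH}e^{-2m(h)}2^{J(h)}\lesssim n^6 .
\]
Markov's inequality and the lower bound give the second assertion.
\end{proof}

In particular, the posterior concentrates on $\|f-f_0\|_n^2\le8K_1\varepsilon_n^2$.

\subsubsection{Uniform loss}

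We begin with a bounded shrinkage property in one dimension, of the kind used in \cite{JS}. It holds whatever the size of the observation.

\begin{lem}\label{lem:1d}
Let $z\in\RR$ and $0<q\le1$. If $\theta$ has law proportional to $e^{z\theta-q\theta^2/2}\pi(d\theta)$, then
\[
\PP(|z-q\theta|>t)\le4n^2e^{-t^2/4}\quad\text{for }t\ge8\rho,\qquad\text{and}\qquad\EE|z-q\theta|\le9\rho .
\]
\end{lem}

\begin{proof}
Put $\theta=z/q+v$, so that the law is proportional to $e^{-qv^2/2}\pi(d\theta)$. By Jensen's inequality, the total mass of this measure is at least
\[
n^{-2}e^{-\rho|z|/q}\int\tfrac\rho2e^{-\rho|v|-qv^2/2}dv\ge\tfrac12n^{-2}e^{-\rho|z|/q}.
\]
The atom contributes only if $|z|>t$, and its probability is then at most $2n^2e^{-(z^2/2-\rho|z|)/q}\le2n^2e^{-t^2/4}$. On $\{q|v|>t\}$ we have $\rho|v|-qv^2/2\le-\rho|v|-t^2/4$. Since $|\theta|\ge|z|/q-|v|$, the continuous part contributes at most $2e^{-t^2/4}$. Integrating the tail gives the bound on the mean.
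\end{proof}

From now on, $l$ is the first level with $m_l\ge K_1M_n^\gamma$. It exists, $\tau_l\asymp\zeta_n$, and \eqref{eq:bias} holds at all levels $j\ge l$. Write $\theta_l=(\theta_{lk})_k$ and $\theta_>=(\theta_{jk})_{j>l,\,k}$. For $u\in\RR^V$, let $\Pi_u$ be the posterior law of $(\theta_l,\theta_>)$ in the model
\[
f=u+\sum_{j\ge l}s_j,
\]
with independent priors $\pi$ on the coefficients and with no constraint.

The next lemma is the main step. Its proof is a posterior analogue of the primal-dual witness argument for the Lasso \cite{Wai}.

\begin{lem}\label{lem:key}
With probability $1-O(1/n)$, simultaneously for all $u$ such that $\dist_\infty(u,S_l)\le\tau_l$,
\[
\Pi_u\big[\theta_>=0\text{ and }\|f-f_0\|_\infty\le70B^3\tau_l\big]\ge1-O(1/n).
\]
\end{lem}

\begin{proof}
\emph{Least squares.} For $v\in\RR^n$, let $Hv\in S_l$ be the least squares fit to $v$. It is a function on all of $V$, and on labelled values $H$ is an orthogonal projection. Explicitly, $Hv=\sum_ka_k\varphi_k$ with $a=G^{-1}\big(\frac{m_l}n[v,\varphi_k]\big)_k$. Write also $Hv=\sum_k\alpha_k(v)\psi_{lk}$. From \eqref{eq:B}, \eqref{eq:psi} and the symmetry of $G$,
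\begin{align}
\|Hv\|_\infty&\le B^3\sqrt{m_l/n}\,\max_k|[v,\psi_{lk}]|\le B^3\max_{i\le n}|v_i|,\label{eq:Hinf}\\
|\alpha(v)|_1&\le B^3\sqrt{m_l/n}\,|v|_1.\label{eq:H1}
\end{align}
With probability at least $1-2/n$, for all $k$ and all $j>l$,
\begin{equation}\label{eq:event}
|[\xi,\psi_{lk}]|\le2\sqrt{\ln n},\qquad|[(I-H)\xi,\psi_{jk}]|\le2\sqrt{\ln n}.
\end{equation}
We work on this event, which does not involve $u$. By \eqref{eq:bias} we can write $f_0-u=v_0+b$ with $v_0\in S_l$ and $\|b\|_\infty\le2\tau_l$. On the labelled points, put $y'=y-u=v_0+b+\xi$.

\emph{Integrating out level $l$.} For $v\in\RR^n$, let
\[
\mathcal Z(v)=\int e^{-|v-s_l|_2^2/2}\,\pi^{\otimes m_l}(d\theta_l),
\]
and let $\PP_v$ be the probability on $\theta_l$ obtained by normalizing this integrand. Under $\PP_v$, given the other coordinates, $\theta_{lk}$ has the law of Lemma \ref{lem:1d}, with $q=|\psi_{lk}|_2^2$ and $z-q\theta_{lk}=[v-s_l,\psi_{lk}]$. The derivative of $\ln\mathcal Z$ at $v$ in the direction $\psi_{lk}$ is minus the $\PP_v$-mean of $[v-s_l,\psi_{lk}]$. It is therefore at most $9\rho$ in absolute value, for every $v$. Hence
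\begin{equation}\label{eq:lip}
\Big|\ln\mathcal Z\Big(v+\sum_k\alpha_k\psi_{lk}\Big)-\ln\mathcal Z(v)\Big|\le9\rho|\alpha|_1\qquad\text{for all }v,\alpha.
\end{equation}

\emph{The finer levels vanish.} Let $s_>=\sum_{j>l}s_j$. By Pythagoras' theorem, $\mathcal Z(v)=e^{-|(I-H)v|_2^2/2}\mathcal Z(Hv)$. Expand the square, drop the term $-|(I-H)s_>|_2^2/2$, and apply \eqref{eq:lip}. This gives
\[
\ln\frac{\mathcal Z(y'-s_>)}{\mathcal Z(y')}\le[(I-H)(\xi+b),s_>]+9\rho|\alpha(s_>)|_1 .
\]
For $j>l$, the bounds \eqref{eq:psi}, \eqref{eq:Hinf} and \eqref{eq:H1} give
\[
|[(I-H)b,\psi_{jk}]|\le4B^3\sqrt{m_l/m_j}\,\sqrt{\ln n},\qquad9\rho|\alpha(\psi_{jk})|_1\le72B^3\sqrt{m_l/m_j}\,\sqrt{\ln n}.
\]
The spacing of the levels ensures that $B^3\sqrt{m_l/m_j}\le1/140$. Together with \eqref{eq:event},
\[
\ln\frac{\mathcal Z(y'-s_>)}{\mathcal Z(y')}\le\Big(2+\frac{76}{140}\Big)\sqrt{\ln n}\,|\theta_>|_1\le\frac\rho2|\theta_>|_1 .
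\]
The marginal likelihood of $\theta_>$ is $\mathcal Z(y'-s_>)$, and $\theta_>$ has at most $n$ coordinates. Therefore
\[
\frac{\Pi_u[\theta_>\ne0]}{\Pi_u[\theta_>=0]}\le\Big(1+\frac{2n^{-2}}{1-n^{-2}}\Big)^n-1=O(1/n).
\]

\emph{The error at level $l$.} Given $\theta_>=0$, the law of $\theta_l$ is $\PP_{y'}$. By Lemma \ref{lem:1d} and a union bound, $\max_k|[y'-s_l,\psi_{lk}]|\le8\rho=64\sqrt{\ln n}$ outside a set of probability $O(1/n)$. By \eqref{eq:psi} and \eqref{eq:event}, both $|[b,\psi_{lk}]|$ and $|[\xi,\psi_{lk}]|$ are at most $2\sqrt{\ln n}$. So
\[
\max_k|[v_0-s_l,\psi_{lk}]|\le68\sqrt{\ln n}.
\]
Since $v_0-s_l\in S_l$, \eqref{eq:Hinf} gives $\|v_0-s_l\|_\infty\le68B^3\tau_l$. The lemma follows from $f-f_0=s_l-v_0-b$.
\end{proof}

We return to the actual posterior. By Lemma \ref{lem:L2} we may restrict to $m(h)\le K_1M_n$. Then $m(h)^\gamma\le m_l$, so \eqref{eq:constraint} applies at level $l$. It says that
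\[
u=g+\sum_{j<l}s_j\qquad\text{satisfies}\qquad\dist_\infty(u,S_l)\le\tau_l .
\]
Condition on $h$, $g$ and $(\theta_{jk})_{j<l,\,k}$. The constraints at levels up to $l$ involve only these variables. Thus the conditional posterior of $(\theta_l,\theta_>)$ is $\Pi_u$, conditioned on the constraints at the levels $j>l$.

On the event of Lemma \ref{lem:key} these constraints hold automatically. Indeed, for $j>l$ the partial sum in \eqref{eq:constraint} equals $f$, and by \eqref{eq:bias},
\[
\dist_\infty(f,S_j)\le70B^3\tau_l+\tau_j/2\le\tau_j .
\]
Conditioning on them can therefore only increase the probability of that event. Integrating over the conditioning variables, we obtain a constant $K_2$ such that, with probability $1-O(1/n)$,
\begin{equation}\label{eq:sup}
\Pi\big[\|f-f_0\|_\infty>K_2\zeta_n\,\big|\,\XX\big]=O(1/n).
\end{equation}

\subsubsection{Quadratic loss on all points}\label{sec:N}

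We use the exchangeability argument of \cite[Section 4.4]{RR}. Thanks to \eqref{eq:sup}, it now works for every $\beta>0$. Let $\mathcal F$ be the set of parameters such that
\[
m(h)\le K_1M_n,\qquad\|f-f_0\|_\infty\le K_2\zeta_n,\qquad\|f-f_0\|_N\ge\varepsilon_n,\qquad\|f-f_0\|_n^2\le\tfrac12\|f-f_0\|_N^2 .
\]
By Lemma \ref{lem:L2} and \eqref{eq:sup}, it suffices to show that $\mathcal F$ has expected posterior mass $O(1/n)$.

Given the unordered set $V$, the labelled points are a uniform sample without replacement. The prior depends on this sample only through $B$. For an integer $b\le B_0$, let $\widetilde\Pi_b$ be the measure constructed with $b$ in place of $B$. This measure, the corresponding map $(h,g,\theta)\mapsto f$ and the event $A_N$ depend only on $V$.

Fix a parameter satisfying the first three conditions. By (F1) in dimension one, the fourth has conditional probability at most
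\[
\exp\big(-n\varepsilon_n^2/(8K_2^2\zeta_n^2)\big)\le e^{-cn/\ln n}.
\]
On $A_N$ we also have $\widetilde\Pi_b(m(h)\le K_1M_n)\le\#\HH\,n^{K_1M_n/2}$. Now use the lower bound of Lemma \ref{lem:L2}, Fubini's theorem, and the fact that $\Lambda(f)$ has mean one given the design:
\[
\EE_0\,\Pi[\mathcal F\,|\,\XX]\le O(1/n)+e^{CM_n}\sum_{b\le B_0}\EE_0\big[\II_{A_N}\widetilde\Pi_b(\mathcal F)\big]\le O(1/n)+e^{C'M_n\ln n-cn/\ln n}.
\]
Since $M_n$ is a power of $n$ with exponent less than one, the right-hand side is $O(1/n)$. This proves Theorem \ref{thm:main}.\qed

\appendix

\section{Regularity of the manifold and expansion of the averaged Laplacian}

The following lemma replaces \cite[Lemma 4.1]{RR}. Its proof avoids the exponential map, so that no derivative of $\MM$ is lost.

\begin{lem}\label{lem:exp}
Let Assumption \ref{ass} hold, let $1<t\le\beta$ and let $\|f\|_{\CC^t}\le1$. There are functions $f_j$, $1\le j<t/2$, independent of $h$, such that $\|f_j\|_{\CC^{t-2j}}\lesssim1$ and
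\[
\sup_{\MM}\Big|\bar Lf-\sum_{1\le j<t/2}h^{2j}f_j\Big|\lesssim h^t\qquad\text{for }0<h\le1.
\]
\end{lem}

\begin{proof}
It suffices to treat small $h$. Cover $\MM$ by finitely many sets $\phi(O)$, where $O\subset\RR^d$ is an open ball and $\phi$ is a $\CC^\beta$ parametrization defined near $\bar O$. In such a chart $\mu_0$ has the positive density
\[
q=(p_0\circ\phi)\det(d\phi^Td\phi)^{1/2}\in\CC^{t-1}.
\]
By compactness there is $R_0$ such that, for $u\in\bar O$ and small $h$, we have $\|d\phi(u)z\|\ge2\|z\|/R_0$ for all $z$, and $\MM\cap\BB(\phi(u),h)\subset\phi(\BB(u,R_0h))$.

For a triple of functions $(a,b,c)$ on $\{\|z\|\le R_0\}$, put
\[
\Gamma(a,b,c)=\int_{\|a(z)\|<1}b\,c\,dz\Big/\int_{\|a(z)\|<1}c\,dz .
\]
With $F=f\circ\phi$, a change of variables gives $\bar Lf(\phi(u))=h\,\Gamma(\omega^h)$, where
\[
\omega^h(z)=\Big(\frac{\phi(u+hz)-\phi(u)}h,\ \frac{F(u)-F(u+hz)}h,\ q(u+hz)\Big).
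\]
Let $r=\lceil t\rceil-1$. By Taylor's formula, $\omega^h=\sum_{i<r}h^i\omega_i+O(h^{t-1})$ uniformly, where
\[
\omega_i(z)=\Big(\frac{d^{i+1}\phi(u)z^{i+1}}{(i+1)!},\ -\frac{d^{i+1}F(u)z^{i+1}}{(i+1)!},\ \frac{d^iq(u)z^i}{i!}\Big).
\]
The $\omega_i$ lie in the finite-dimensional space $\mathcal P$ of triples of polynomials of degree at most $r$ with $a(0)=0$. As a function of $u$, $\omega_i$ is bounded in $\CC^{t-1-i}$.

As $u$ and $f$ vary, $\omega_0$ stays in a compact subset of $\mathcal P$. For $(a,b,c)\in\mathcal P$ in a small neighbourhood of this set, $c$ is bounded below. Moreover, along each ray from the origin, $\|a\|$ has derivative at least $1/R_0$ and crosses the value $1$ before the radius $R_0$. This has two consequences.
\begin{itemize}
\item By the implicit function theorem, the crossing radius is smooth in $a$ and in the direction. Polar coordinates then show that $\Gamma$ is $C^\infty$ on this neighbourhood in $\mathcal P$.
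\item Any uniform perturbation of $a$ of size $\eta$ changes the set $\{\|a\|<1\}$ by a set of volume $O(\eta)$.
\end{itemize}
The second point gives
\[
\bar Lf(\phi(u))=h\,\Gamma_u(h)+O(h^t),\qquad\Gamma_u(h):=\Gamma\Big(\sum_{i<r}h^i\omega_i\Big),
\]
and by the first, $\Gamma_u$ is smooth on a fixed interval around $h=0$, with uniformly bounded derivatives.

The substitution $(h,z)\mapsto(-h,-z)$ turns the triple $\sum_ih^i\omega_i(z)=(a,b,c)$ into $(-a,-b,c)$. Hence $\Gamma_u$ is odd. Since $r+1\ge t$, its Taylor expansion gives
\[
h\,\Gamma_u(h)=\sum_{1\le j<t/2}h^{2j}\,\frac{\Gamma_u^{(2j-1)}(0)}{(2j-1)!}+O(h^t).
\]
By the chain rule, $\Gamma_u^{(2j-1)}(0)$ is a smooth function of $\omega_0,\dots,\omega_{2j-1}$ only. It is therefore bounded in $\CC^{t-2j}$ as a function of $u$. The coefficients of such an expansion are unique, so those obtained in different charts agree, and they define the $f_j$.
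\end{proof}

\section{Geometry and analysis on the random graph}\label{app:graph}

\subsection{Cells and volume regularity}

\begin{lem}\label{lem:alg}
For every $h\in\HH$, the operator $Q\Phi$ has norm at most $2^{-1/2}$ on $L^2(\nu)$. Moreover $E\varphi_k=\II_{V_k}$, and $g=(I-Q\Phi)^{-1}Eg$ for every $g\in\Sigma(h)$. In particular $\Sigma(h)\subset S(h)$.
\end{lem}

\begin{proof}
By maximality $V_k\subset\BB(z_k,h/2)$, so each cell is a clique. Let $\bar f_k$ be the unweighted mean of $f$ on $V_k$. Keeping only the edges inside cells,
\[
\langle f,Lf\rangle_\nu=\frac{\sum_{x,y:\,x\sim y}(f(x)-f(y))^2}{2\sum_x\deg(x)}\ge\sum_k\sum_{x\in V_k}\frac{\#V_k}{\deg(x)}\,\nu_x\,(f(x)-\bar f_k)^2\ge\kappa\|Qf\|_\nu^2 .
\]
The function $\Phi f$ involves only eigenvalues at most $\kappa/2$, so $\|Q\Phi f\|_\nu^2\le\|f\|_\nu^2/2$. The identity $E(I-Q\Phi)=E$ gives $E\varphi_k=\II_{V_k}$. If $g\in\Sigma(h)$, then $\Phi g=g$, and so $(I-Q\Phi)g=Eg$.
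\end{proof}

\begin{lem}\label{lem:vol}
Let $r_n=(\ln^{3/2}n/n)^{1/d}$. For suitable constants $c_-,c_+>0$, the event
\[
A_N=\big\{c_-Nr^d\le\#(V\cap\BB(x,r))\le c_+Nr^d\ \text{ for all }x\in V,\ r\in[r_n,1]\big\}
\]
has probability $1-O(1/n)$. On $A_N$, the set $\HH$ consists of the dyadic radii from $1$ down to a radius of order $(\ln^2n/n)^{1/d}$. For each $h\in\HH$, $x\in V$ and fixed $p>d$,
\begin{equation}\label{eq:geom}
\deg(x)\asymp\#V_k\asymp Nh^d,\quad m(h)\asymp h^{-d},\quad\nu_x\asymp\frac1N,\quad\kappa\gtrsim1,\quad\sum_k\Big(1+\frac{\|x-z_k\|}h\Big)^{-p}\lesssim1 .
\end{equation}
\end{lem}

\begin{proof}
Assumption \ref{ass} gives $\mu_0(\BB(x,r))\asymp r^d$ for $x\in\MM$ and $r\le1$. Since $N/\ln N\ge n/\ln n$, we have $Nr_n^d\ge\sqrt{\ln n}\,\ln N$. Apply Chernoff's inequality conditionally on each vertex, and take a union bound over the vertices and the dyadic radii in $[r_n/2,1]$. Monotonicity in $r$ then gives the first claim, and the description of $\HH$ follows from it.

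For \eqref{eq:geom}, note that $h/4\ge r_n$ and $V\cap\BB(z_k,h/4)\subset V_k\subset\BB(z_k,h/2)$. This gives the first four statements. Counting vertices also shows that $\BB(x,rh)$ contains $O((1+r)^d)$ centres, which gives the last one.
\end{proof}

\subsection{Localization of spectral multipliers}

For an operator $U$ on $L^2(\nu)$ and $r\ge0$, define, with operator norms,
\[
\eta_U(r)=\sup\big\{\|\II_AU\II_{A'}\|:\ A,A'\subset V,\ \dist(A,A')\ge rh\big\}.
\]
We call $U$ \emph{local} if for every $p$ there is a constant $C_p$ such that $\eta_U(r)\le C_p(1+r)^{-p}$ for all $r$. As usual, $C_p$ may not depend on $n$, $N$, $h$ or the design. The same definition applies to matrices indexed by the centres $z_k$, with the Euclidean norm. Part 1 below is a form of Jaffard's lemma \cite{Jaf}; see \cite{WNW} for related decay estimates for graph splines.

\begin{lem}\label{lem:local}
On $A_N$, for $h\in\HH$, the following hold.
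\begin{enumerate}
\item Products of two local operators are local. If $U$ is local and $\|U\|\le c$ for a constant $c<1$, then $(I-U)^{-1}$ is local. This also holds for matrices indexed by the centres.
\item If $U$ is local, then $|PU(v\II_{V_k})(x)|\le C_p\|v\|_\infty(1+\|x-z_k\|/h)^{-p}$ for every $p$.
\item Let $F$ be smooth on $[0,2]$, with $F$ and each derivative bounded by a constant. Then $F(L)$ is local, $F(L)=F(1)I+PU$ with $U$ local, and $\|F(L)v\|_\infty\lesssim\|v\|_\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
1. Between the two factors of a product, split $V$ according to whether the distance to $A$ is at least $rh$. This gives
\[
\eta_{UU'}(r+r')\le\eta_U(r)\|U'\|+\|U\|\eta_{U'}(r').
\]
By induction, $\eta_{U^k}(r)\le kc^{k-1}\eta_U(r/k)\le C_pk^{p+1}c^{k-1}(1+r)^{-p}$. Now sum the Neumann series.

2. By the Cauchy--Schwarz inequality and \eqref{eq:geom},
\begin{equation}\label{eq:P}
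|Pv(x)|\lesssim h^{-d/2}\|\II_{\BB(x,h)}v\|_\nu .
\end{equation}
Also $\|v\II_{V_k}\|_\nu\lesssim h^{d/2}\|v\|_\infty$, and $\BB(x,h)$ is at distance at least $\|x-z_k\|-2h$ from $V_k$. The claim follows.

3. For $r\ge1$, a polynomial in $L$ of degree $\lfloor r\rfloor$ has zero entries between vertices at distance at least $rh$. So $\eta_{F(L)}(r)$ is at most the error of best uniform approximation of $F$ on $[0,2]$ by such polynomials. By Jackson's theorem this error is at most $C_pr^{-p}$, and $F(L)$ is local. The same argument applies to $\tilde F(\lambda)=(F(\lambda)-F(1))/(1-\lambda)$, and $F(L)=F(1)I+P\tilde F(L)$. Summing part 2 over $k$ gives the uniform bound.
\end{proof}

\subsection{Proof of Proposition \ref{prop:B}}

We work on $A_N$. By Lemmas \ref{lem:alg} and \ref{lem:local}, $T=(I-Q\Phi)^{-1}$ is local. Since $\chi(1/\kappa)=0$, we have $\Phi=PU$ with $U$ local, and therefore
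\[
\varphi_k=\II_{V_k}+(I-E)PUT\II_{V_k}.
\]
The operator $E$ averages over sets of diameter less than $h$. Part 2 of Lemma \ref{lem:local} thus gives
\begin{equation}\label{eq:decay}
|\varphi_k(x)|\le C_p(1+\|x-z_k\|/h)^{-p}\qquad\text{for every }p.
\end{equation}
With \eqref{eq:geom}, this proves the first bound in \eqref{eq:B}.

Now condition on the set $V$. Since $E\varphi_k=\II_{V_k}$, for every $a\in\RR^m$,
\[
a^T\EE[G\,|\,V]\,a=m\Big\|\sum_ka_k\varphi_k\Big\|_N^2\gtrsim m\Big\|\sum_ka_k\II_{V_k}\Big\|_\nu^2\gtrsim|a|_2^2 .
\]
The matrix $G$ is a sum over the labelled points of rank one matrices of norm $O(m/n)$, and $n/m\gtrsim\ln^2n$. Apply (F1) to $G$ and to the number of labelled points in each cell. With probability $1-O(1/n)$, for all $h\in\HH$, we have $\lambda_{\min}(G)\gtrsim1$ and each cell contains $O(n/m)$ labelled points.

Summing \eqref{eq:decay} cell by cell now gives the second bound in \eqref{eq:B}, as well as
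\[
|G_{kk'}|\le C_p(1+\|z_k-z_{k'}\|/h)^{-p}\qquad\text{for every }p.
\]
By Schur's test, $G$ is local and $\|G\|\le C$. Part 1 of Lemma \ref{lem:local}, applied to $I-G/C$, shows that $G^{-1}$ is local. Its entries therefore have the same decay, which gives the third bound.

Finally, if $g=\sum_ka_k\varphi_k$, then
\[
\|g\|_\nu^2\le\|T\|^2\Big\|\sum_ka_k\II_{V_k}\Big\|_\nu^2\lesssim\frac{|a|_2^2}m\lesssim\frac{a^TGa}m=\|g\|_n^2 .
\]
Since $\Sigma(h)\subset S(h)$, this is the fourth bound.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Here constants may also depend on $a$, $\tau$ and the geometric law. Let $r=n^{-a/\beta}$ and $\Delta=nr^{2\beta+d}$. Then $\Delta$ is a power of $n$ with exponent in $(0,1)$, while $nr^{2\beta+2d}$ is a negative power of $n$. Fix $x_*\in\MM$ and take
\[
f_0(x)=r^\beta\chi(\|x-x_*\|/r),
\]
which is bounded in $\CC^\beta(\MM)$. Since $nr^d\to\infty$, with probability tending to one $A_N$ holds, $\|f_0\|_\infty=r^\beta$ and $|f_0|_2^2\lesssim\Delta$. For $J\lesssim\Delta$ the radius $h$ exceeds $r_n$, so $\|\cdot\|_\nu\asymp\|\cdot\|_n$ and \eqref{eq:P} holds.

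\emph{The posterior selects small functions in small models.} The set $\{J=1,\ |Z_1|\le n^{-1/2}\}$ has prior mass of order $n^{-1/2}$, and on it $|f-f_0|_2^2\lesssim\Delta$. As in \eqref{eq:jensen}, $\int\Lambda\,d\Pi'\ge e^{-C\Delta}$ with probability tending to one. Since $\Lambda$ has mean one and $J$ has a geometric tail, the posterior concentrates on $J\le C'\Delta$ for some $C'$.

For these $J$, (F3) and the argument for \eqref{eq:noise} give $\Lambda(f)\le\exp(C''\Delta-|f-f_0|_2^2/4)$ simultaneously, with probability tending to one. The posterior therefore also concentrates on $\|f\|_n^2\lesssim\Delta/n$.

\emph{Such functions cannot reach the top of the bump.} Let $J\le C'\Delta$ and $\delta=c_0J^{-1/d}$, with $c_0$ a small constant. Then $h/\delta\to0$ uniformly in $J$. On $A_N$ there are $J$ vertices $z_i$ at mutual distances at least $4\delta$. The functions $t_i=(1-\|\cdot-z_i\|/\delta)_+$ satisfy
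\[
\|t_i\|_\nu^2\gtrsim\delta^d,\qquad|Lt_i|\le(h/\delta)\II_{\BB(z_i,2\delta)},
\]
and these balls are disjoint. Thus $\|Lv\|_\nu\lesssim(h/\delta)\|v\|_\nu$ on the span of the $t_i$, and $\lambda_J\le1/2$ by the min-max principle.

Any $f\in\operatorname{span}(u_1,\dots,u_J)$ can therefore be written $f=Pv$ with $\|v\|_\nu\le2\|f\|_\nu$. By \eqref{eq:P}, on the set where the posterior concentrates,
\[
\|f\|_\infty^2\lesssim h^{-d}\|f\|_n^2\lesssim\frac{\Delta^2\ln^\tau n}n=r^{2\beta}\cdot nr^{2\beta+2d}\ln^\tau n=o(r^{2\beta}).
\]
Hence $\|f-f_0\|_\infty\ge r^\beta/2=n^{-a}/2$ on that set.\qed

\end{document}
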